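\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calO}{\mathcal{O}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\ACV}{\mathrm{ACV}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{fact}{Fact}

\title{Minimax Regret and Constraint Violation for Time-Varying Networked Systems with Sporadic Human Ratings}
\author{Claude}
\date{Autonomous unpublished manuscript}

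\begin{document}
\maketitle

\begin{abstract}
This paper studies a network of $M$ systems that must follow time-varying constraints while minimizing the unknown convex costs of their users. The costs are observed only through occasional noisy ratings. For this problem, Ospina, Simonetto and Dall'Anese bounded the dynamic network regret in terms of a cumulative gradient error that their analysis does not control. Their bound on the constraint violation is linear in the horizon $T$. We give an algorithm whose expected regret and constraint violation are both $\tilde\calO(T^{3/5}p^{-2/5}+\Phi_T)$. Here $p$ is the probability that a user gives a rating at a given step, and $\Phi_T$ is the path length of the optimal solutions. Neither quantity has to be known, and no smoothness, strong convexity or Slater condition is needed. A lower bound on the sum of the two metrics shows that this rate is optimal up to logarithmic factors. With one user per system and $T\ge M^4$, the dependence on $M$ is optimal as well. The optimal algorithm uses a coordinator and does not run in polynomial time. A polynomial variant has the same learning term, with $\sqrt{T\Phi_T}$ in place of $\Phi_T$.
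\end{abstract}

\section{Introduction}

Devices such as heating systems and vehicle chargers are often shared by several people, and are tied to one another by network limits that move with uncontrolled loads. An operator would like to respect these limits while keeping the users' total discomfort small. The discomfort functions are not known in advance. They must be learned during operation, from ratings that people give only now and then.

Ospina, Simonetto and Dall'Anese~\cite{OSD} formulated this problem and combined an online primal-dual method with shape-constrained Gaussian processes (GPs). With the best step size and bounded gradient errors, their main theorem gives
\begin{equation}\label{eq:old}
\bbE[\Reg_T]=\calO\big(\sqrt{T(1+\Phi_T)}+\xi_T\big),
\end{equation}
where $\xi_T$ is the cumulative error of the learned gradients. No bound on $\xi_T$ in terms of the ratings is derived, and it is expected to be linear in $T$ in general~\cite[Remark~3]{OSD}. The companion bound on the constraint violation~\cite[Theorem~2]{OSD} is linear in $T$ even for a static problem with known costs. We determine how small the two metrics can be when the cost of learning is included.

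\emph{Contributions}. C1) We prove that regret and violation can both be made $\tilde\calO(T^{3/5}p^{-2/5}+\Phi_T)$ for all convex Lipschitz costs. Users rate only inputs that were actually applied, and the algorithm does not know when they will do so. C2) We prove a matching lower bound. C3) With an arbitrary external learner and no model for the ratings, we reduce the first term of~\eqref{eq:old} to $\tilde\calO(T^{1/3}+\Phi_T)$, provided the gradient error is measured uniformly. C4) We give a polynomial variant with the bound $\tilde\calO(T^{3/5}p^{-2/5}+\min\{\sqrt{T\Phi_T},H_T\})$, where $H_T$ is the total movement of the feasible sets.

The main tool is a lower confidence bound for a convex function whose average error after $K$ ratings is $\tilde\calO(K^{-2/5})$ along \emph{every} adaptively chosen input sequence. This uniformity is needed because the constraints dictate where ratings can be collected. The confidence bound is not convex, and its minimizers can jump even when the true optimizers do not. We therefore use it only to score candidate trajectories.

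The gains have a price. Our algorithms need a coordinator and solve convex programs, whereas the method of~\cite{OSD} takes one local gradient step per period. We do not know whether the optimal rate can be attained in polynomial time for every value of $\Phi_T$.

\emph{Prior works}. Besides~\cite{OSD}, the closest work is~\cite{SDMB}, which combines optimism with time-varying optimization. There the user's function is drawn from a smooth GP, the feasible set is fixed, and a linearly convergent solver is assumed. Feedback optimization with stochastic gradient errors and intermittent updates is studied in~\cite{OBD}.

When costs and constraints are revealed after each step, regret and violation of order $\sqrt{T(1+\Phi_T)}$ are obtained in~\cite{SS}; see~\cite{AIEC} for memory and predictions. With one noisy value per step and a fixed feasible set, the regret is $\tilde\calO(\sqrt T)$ for a fixed cost~\cite{AFHKR}. For changing costs and a known path length $\Phi_T\ge1$, it is $\tilde\calO(T^{2/3}\Phi_T^{1/3})$, by a non-polynomial algorithm~\cite{LBZRA}. For $p=1$ and $1\le\Phi_T\ll T$, both of our rates are smaller than the latter, although the constraints move and are not known in advance. The reason is that we exploit the fixed, separable cost of~\cite{OSD}, while~\cite{SS,LBZRA} allow general changing costs.

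Several ingredients are borrowed. Confidence bounds for convex regression based on local averages appear in~\cite{Dum,CLX} for non-adaptive observations, and isotonic bands are used for contextual bandits in~\cite{CS}. The distance penalty is that of~\cite{SS}. The weight update is the Prod rule~\cite{CMS} applied to excess losses~\cite{GSV}. We also use exponentially weighted regression~\cite{CL}, convex body chasing~\cite{Sel,AGGT}, and online Newton steps~\cite{HAK} restarted as in~\cite{HS}. The lower bound uses Assouad's method~\cite{Tsy} and the hypercube example of~\cite{FL}.

Section~\ref{sec:problem} states the problem and Section~\ref{sec:algorithm} describes the algorithm. Section~\ref{sec:analysis} contains the results and their proofs, and Section~\ref{sec:conclusions} concludes.\footnote{\emph{Notation:} $\|\cdot\|$ is the Euclidean norm, $[a]^+=\max\{a,0\}$, and logarithms are natural unless a base is shown. We write $a\lesssim b$ if $a\le cb$ for an absolute constant $c$. In informal statements, $\calO(\cdot)$ hides the size of the network and the Lipschitz constants, and $\tilde\calO(\cdot)$ also hides powers of $\log T$.}

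\section{Problem Statement}\label{sec:problem}

We use the model of~\cite{OSD}. System $m\in\{1,\dots,M\}$ has a scalar input $x_m$ and $N_m\ge1$ users. User $n$ of that system has the cost $U_{m,n}(x_m)$. The network output at step $t$ is $\by^t(\bx)=\bA^t\bx+\bB^t\bw^t$, where $\bA^t$ is known and $\bB^t\bw^t$ is not. The problem at step $t$ is
\begin{equation}\label{eq:P}
v^t:=\min_{\bx\in\calF^t}f(\bx),\qquad
f(\bx):=\sum_{m=1}^M\sum_{n=1}^{N_m}U_{m,n}(x_m),\qquad
\calF^t:=\{\bx\in\calX^t: C^t(\by^t(\bx))\le0\},
\end{equation}
where $\calX^t$ is a product of compact intervals. Several constraints can be merged by taking their maximum.

At each step the algorithm applies an input $\bx^t\in\calX^t$. It then measures $\by^t(\bx^t)$ and learns $C^t$, and some users report a rating $z=U_{m,n}(x_m^t)+\epsilon$. Three difficulties arise.

\noindent$\bullet$ \emph{Challenge 1:} Ratings are rare and noisy, and their timing cannot be predicted.

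\noindent$\bullet$ \emph{Challenge 2:} Exploration uses the physical inputs, so it counts toward both cost and violation.

\noindent$\bullet$ \emph{Challenge 3:} The set $\calF^t$ is known only after $\bx^t$ has been applied, through $\bB^t\bw^t=\by^t(\bx^t)-\bA^t\bx^t$.

We rescale inputs and costs so that $\calX^t\subseteq[0,1]^M$, each cost is $1$-Lipschitz with values in $[0,1]$, and the noise has scale at most one. Set
\[
N_{\max}:=\max_mN_m,\qquad L:=\sqrt M\,N_{\max},\qquad R:=MN_{\max}=L\sqrt M .
\]
Then $f$ is $L$-Lipschitz and there are at most $R$ users. The horizon $T\ge4$ is known, and $h:=1/T$.

Let $d_t(\bx)$ be the distance from $\bx$ to $\calF^t$, and let $\Pi_t$ be the projection onto $\calX^t$. If $\calX^t$ is also revealed only after step $t$, one can take $\Pi_t$ to be the identity. The proofs are then unchanged, and they also bound the cumulative distance of $\bx^t$ from $\calX^t$.

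\section{Online Algorithm}\label{sec:algorithm}

\subsection{Online Selection of Inputs}

A coordinator keeps a finite family $\calE$ of \emph{planners}, each with initial weight $W_e^1=1$. Every planner that is active at step $t$ proposes a point $\bx_e^t\in[0,1]^M$ before the input is applied. With $\eta:=1/(40R)$, step $t$ is as follows.
\begin{enumerate}
\item Draw an active planner $e$ with probability $q_e^t$ proportional to $W_e^t$, and apply $\bx^t=\Pi_t\bx_e^t$.
\item Measure the output and recover $\calF^t$.
\item Compute a score $s_e^t$ for every active planner, and the mean $\bar s^t=\sum_eq_e^ts_e^t$. Update the active weights by
\begin{equation}\label{eq:prod}
W_e^{t+1}=W_e^t\big(1+\eta(\bar s^t-s_e^t)\big).
\end{equation}
The other weights do not change.
\item Every user who gave a rating updates its estimates.
\end{enumerate}
We next define the estimates, and then the planners and their scores.

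\subsection{Online Learning via Convexity}

Fix a user and drop the indices $m,n$. All estimates at step $t$ use only the ratings given before $t$.

\emph{Lower confidence bound.} The \emph{grid} is $\{0,h,\dots,1\}$, and a \emph{block} is a set of consecutive grid points. Each rating is filed at the grid point nearest to the rated input, with ties broken by a fixed rule. For a block $I$ with $n_I\ge1$ ratings, let $\bar z_I$ be their mean and $\bar x_I$ the mean of their filing points. Set
\[
\rho_I:=\beta/\sqrt{n_I}+h,\qquad \beta:=\sqrt{8\log T}.
\]
The \emph{candidates} at a grid point $a$ are $\bar z_{\{a\}}-\rho_{\{a\}}$, if $a$ has a rating, and the numbers
\begin{equation}\label{eq:cand}
\frac{\bar z_I-\rho_I-\theta(\bar z_{I'}+\rho_{I'})}{1-\theta},\qquad
\theta:=\frac{\bar x_I-a}{\bar x_{I'}-a}\in(0,1),
\end{equation}
for all rated blocks with $a<I<I'$ or $I'<I<a$. These inequalities are meant elementwise. For $x\in[0,1]$, let $\ell^t(x)$ be the largest candidate at the nearest grid point, minus $h$, clipped to $[0,1]$. If there is no candidate, $\ell^t(x)=0$.

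\emph{Convex estimate.} Let $\calV_k$ be the set of maxima of at most $4k$ affine functions on $\bbR$ whose slopes and intercepts are multiples of $h$ in $[-1,1]$. Then $|\calV_k|\le(2T+1)^{8k}$. Give each pair $(k,V)$, with $1\le k\le T$ and $V\in\calV_k$, the weight
\begin{equation}\label{eq:post}
T^{-1}(2T+1)^{-8k}\exp\Big(-\tfrac14\sum_i(z_i-V(x_i))^2\Big),
\end{equation}
where $(x_i,z_i)$ are the earlier ratings with their unrounded inputs. Let $\hat U^t$ be the weighted mean of the functions $V$. It is convex and $1$-Lipschitz, and it maps $[0,1]$ into $[-2,2]$. Only the polynomial variant uses it.

For the whole network, write $\ell^t(\bx):=\sum_{m,n}\ell_{m,n}^t(x_m)$ and $\hat f^t(\bx):=\sum_{m,n}\hat U_{m,n}^t(x_m)$.

\subsection{Two Families of Planners}

The planners rely on two published results.

\begin{fact}[Convex body chasing {\cite[Theorem~1.1]{Sel}}; see also \cite{AGGT}]\label{f:chase}
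There is a deterministic online rule that starts at the origin, receives $T$ nonempty compact convex subsets of $\bbR^M$ one at a time, and moves into each of them. Its total movement is $\lesssim\sqrt{M\log T}$ times that of any path from the origin that visits the sets in order.
\end{fact}

\begin{fact}[Online Newton step \cite{HAK}]\label{f:ons}
Consider differentiable losses $\phi_t$ on a compact convex subset of $\bbR^M$ of diameter at most $D$, with $\exp(-\phi_t)$ concave and $\|\nabla\phi_t\|\le G$. After any number of rounds up to $T$, the deterministic online Newton step has regret $\lesssim(1+GD)M\log T$ against every fixed point of the set.
\end{fact}

\emph{Family A (optimal).} Let $k=\lceil T^{1/3}\rceil$ and $\delta_A=R(k^{-2}+h)$. There is one planner $e$ for each function $f_e(\bx)=\sum_mN_mV_m(x_m)$ with $V_1,\dots,V_M\in\calV_k$. It is always active and starts at the origin. After step $t$, it uses Fact~\ref{f:chase} to choose
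\begin{equation}\label{eq:body}
\bx_e^{t+1}\in\mathcal K_e^t:=\Big\{\bx\in\calF^t: f_e(\bx)\le\min_{\calF^t}f_e+2\delta_A\Big\}.
\end{equation}
Its score is $s_e^t=\ell^t(\Pi_t\bx_e^t)+2Ld_t(\bx_e^t)\in[0,3R]$.

\emph{Family B (polynomial).} Here optimism is concentrated on one coordinate at a time. Define
\begin{equation}\label{eq:score}
b_m^t(\bx):=\Big[\sum_{n}\big(\hat U_{m,n}^t-\ell_{m,n}^t\big)\big((\Pi_t\bx)_m\big)\Big]^+,\qquad
S_t(\bx,m):=\hat f^t(\bx)+3Ld_t(\bx)-3Mb_m^t(\bx).
\end{equation}
On the cube, $|S_t|\le8R$. The bonus $b_m^t$ depends only on $x_m$, so $S_t(\cdot,m)$ is convex on each slice $\{\bx\in[0,1]^M:x_m=a\}$.

There is a planner $e=(\tau,m,a)$ for each step $\tau$, system $m$ and grid point $a$. It is active from step $\tau$ on, and its score is $s_e^t=S_t(\bx_e^t,m)$. It runs the online Newton step on the slice $x_m=a$ with the losses
\begin{equation}\label{eq:phi}
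\phi_t(\bx)=-\log\Big(1+\eta\big(\bar s^t-s_e^t-(\bg_e^t)^\top(\bx-\bx_e^t)\big)\Big),
\end{equation}
where $\bg_e^t$ is a subgradient of $\hat f^t+3Ld_t$ at $\bx_e^t$.

One further planner, the \emph{leader}, is active from step $2$ on. It minimizes $S_t(\bx,m)$, with $d_{t-1}$ in place of $d_t$, over all $m$ and all $\bx\in[0,1]^M$ with $x_m$ on the grid. It proposes the minimizing $\bx$, and its score is $S_t$ at the minimizing pair.

\begin{remark}
Family A has $\exp(\calO(MT^{1/3}\log T))$ members. Family B has $MT(T+1)+1$ members, and needs polynomially many real arithmetic operations and convex programs in $\calO(M)$ variables. Indeed, list the affine pieces of $V\in\calV_k$ by increasing slope. The exponential in~\eqref{eq:post} factors over the pieces, and the interval of each piece is determined by its neighbors. Hence values and subgradients of $\hat U^t$ can be computed by dynamic programming, with the number of pieces and the last two pieces as the state.

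In both families the ratings stay with the users. Each system passes to the coordinator only sums of its users' estimates. These sums disclose more than the messages in~\cite{OSD}, and we make no privacy claim.
\end{remark}

\section{Performance Analysis}\label{sec:analysis}

\begin{assumption}\label{as:cost}
Each $U_{m,n}:[0,1]\to[0,1]$ is convex and $1$-Lipschitz.
\end{assumption}

\begin{assumption}\label{as:con}
The sequence of problems~\eqref{eq:P} is arbitrary but fixed in advance. Each $\calF^t$ is nonempty, and $\bx\mapsto C^t(\by^t(\bx))$ is convex and $J$-Lipschitz on $[0,1]^M$. The output is measured exactly.
\end{assumption}

\begin{assumption}\label{as:rate}
Given the past and $\bx^t$, user $(m,n)$ gives a rating at step $t$ with probability $p_{m,n}>0$. Given also that it does so, its noise satisfies $\bbE[\exp(\vartheta\epsilon)]\le\exp(\vartheta^2/2)$ for all $\vartheta\in\bbR$.
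\end{assumption}

Up to scaling, the first two assumptions are also used in the analysis of~\cite{OSD}. We drop differentiability, Slater's condition and the bounds on the dual variables. Assumption~\ref{as:rate} replaces the hypothesis on gradient errors by a model of sporadic ratings. It needs no independence between users, and the $p_{m,n}$ are not known to the algorithm.

\subsection{Dynamic Regret}

In~\cite{OSD} each user keeps a local copy of its system's input. Here all copies equal the applied input, so the global network regret of~\cite{OSD} is
\[
\Reg_T=\sum_{t=1}^T\big(f(\bx^t)-v^t\big).
\]
Fix any sequence of solutions $\bx^{t*}$ of~\eqref{eq:P}. With $d_{\mathrm H}$ the Hausdorff distance, define
\[
\Phi_T:=\sum_{t=2}^T\|\bx^{t*}-\bx^{(t-1)*}\|,\qquad
H_T:=\sum_{t=2}^Td_{\mathrm H}(\calF^t,\calF^{t-1}).
\]
The path length in~\cite{OSD} includes the local copies and is at least $\Phi_T$. The cost of learning is measured by
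\[
\Lambda_T:=\sum_{m,n}\lambda(p_{m,n}),\qquad \lambda(p):=T^{3/5}p^{-2/5}(\log T)^{6/5}.
\]

\begin{theorem}\label{th:reg}
Let Assumptions~\ref{as:cost} and~\ref{as:con} hold. Then
\[
\bbE[\Reg_T]\le\bbE\sum_{t=1}^T|f(\bx^t)-v^t|\lesssim\calB_T
\]
in each of the following cases.

(i) Assumption~\ref{as:rate} holds, Family A is used, and
\begin{equation}\label{eq:main}
\calB_T=\Lambda_T+R\sqrt{\log T}\,\Phi_T+RMT^{1/3}\log T .
\end{equation}

(ii) Family A is used with the $\ell_{m,n}^t$ replaced by arbitrary $1$-Lipschitz estimates based on the past, and $\calB_T$ is~\eqref{eq:main} with $\sqrt M\,\bar\xi_T$ in place of $\Lambda_T$. Here $\bar\xi_T:=\sum_t\bbE[\mathrm{Lip}(\ell^t-f)]$, and $\mathrm{Lip}$ is the Lipschitz constant on $[0,1]^M$.

(iii) Assumption~\ref{as:rate} holds, Family B is used, and
\[
\calB_T=M\Lambda_T+RM\log T+\min\Big\{RM^{1/4}\sqrt{T\Phi_T\log T},\;LH_T\Big\}.
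\]
\end{theorem}

The proof is in Section~\ref{sec:proofs}. For a fixed network with $p_{m,n}=p$, we note the following.

\noindent$\bullet$ \emph{Sporadic ratings:} With $K=pT$ expected ratings per user, the average regret in case (i) is $\tilde\calO(K^{-2/5}+\Phi_T/T)$. The costs of learning and tracking add, and the learning term vanishes even if the fraction of rated steps tends to zero, as long as $K/\log^3T\to\infty$.

\noindent$\bullet$ \emph{External learners:} Case (ii) has the form of~\eqref{eq:old} and covers any rating schedule. The quantity $\bar\xi_T$ is the cumulative worst-case gradient error, whereas $\xi_T$ is evaluated at the iterates.

\noindent$\bullet$ \emph{Polynomial computation:} Case (iii) has the rate of case (i), up to logarithms, if $\Phi_T\le T^{1/5}p^{-4/5}$ or $H_T=\calO(\Phi_T)$.

\subsection{Average Constraint Violation}

We keep the metric of~\cite{OSD}, in which slack at one step cannot offset a violation at another:
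\[
\ACV_T:=\sum_{t=1}^T\big[C^t(\by^t(\bx^t))\big]^+ .
\]

\begin{theorem}\label{th:acv}
In each case of Theorem~\ref{th:reg}, $\bbE[\ACV_T]\lesssim(J/L)\,\calB_T$.
\end{theorem}

\subsection{Lower Bound}

Regret can be lowered by violating the constraints, so we bound the sum of the two metrics.

\begin{theorem}\label{th:low}
Let $M\ge2$, $N_m=1$, $p_{m,1}=p\ge1/T$ and $2\sqrt M\le P\le T/\sqrt M$. For every randomized algorithm there is an instance satisfying Assumptions~\ref{as:cost}--\ref{as:rate}, with $J=L=\sqrt M$ and a sequence of solutions with $\Phi_T\le P$, such that
\[
\bbE[\Reg_T+\ACV_T]\gtrsim M\big(T^{3/5}p^{-2/5}+P\big).
\]
The first term is unavoidable even with smooth, strongly convex costs and one linear constraint whose whole trajectory is announced in advance.
\end{theorem}

In this setting $R=M$. If $T\ge M^4$, the last term of~\eqref{eq:main} is at most $\Lambda_T$. The three theorems then show that the minimax value of $\bbE[\Reg_T+\ACV_T]$ is $M(T^{3/5}p^{-2/5}+P)$, up to absolute constants and a factor $(\log T)^{6/5}$.

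\subsection{Proofs of the Results}\label{sec:proofs}

The first four lemmas concern one user, with cost $U$, rating probability $p$ and inputs $x^t$.

\begin{lemma}\label{l:approx}
For $0<\delta\le1$, the interval $[0,1]$ can be split into at most $4/\sqrt\delta$ intervals, on each of which $U$ is within $\delta$ of an affine function. For every $k\ge1$, some $V\in\calV_k$ satisfies $|V-U|\le k^{-2}+h$ on $[0,1]$.
\end{lemma}

\textit{Proof.} Choose subgradients $U'(x)\in[-1,1]$. The map $x\mapsto x+U'(x)$ is increasing, with values in $[-1,2]$. Cut this range into at most $4/\sqrt\delta$ intervals of length at most $\sqrt\delta$, and take preimages. For $x,x_0$ in the same preimage,
\[
0\le U(x)-U(x_0)-U'(x_0)(x-x_0)\le(U'(x)-U'(x_0))(x-x_0)\le\delta .
\]
For the second claim, take $\delta=k^{-2}$ and the maximum of one tangent per interval. The slopes and intercepts lie in $[-1,1]$, and rounding them changes the maximum by at most $h$. \hfill$\blacksquare$

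Fix a block $\mathcal P$ and an integer $r\ge1$. A point $a\in\mathcal P$ is \emph{supported} by a list of points of $\mathcal P$ if one of the following holds:
\begin{itemize}
\item at least $r$ terms of the list equal $a$;
\item there are blocks $I,I'\subseteq\mathcal P$ with $a<I<I'$ or $I'<I<a$, each containing at least $r$ terms, such that $\max_{x\in I}|x-a|\le\frac12\min_{x\in I'}|x-a|$.
\end{itemize}

\begin{lemma}\label{l:count}
In any sequence of points of $\mathcal P$, at most $6r(\kappa+1)^2$ terms are not supported by their predecessors, where $\kappa:=\lfloor\log_2T\rfloor+1$.
\end{lemma}

\textit{Proof.} Deleting terms cannot create support, so we may assume that all terms are unsupported. Then no value occurs more than $r$ times.

For $c\in\mathcal P$, the points of $\mathcal P$ to the right of $c$ are covered by the \emph{right shells} $\mathcal P\cap[c+2^jh,c+2^{j+1}h)$, $0\le j<\kappa$. Left shells are defined symmetrically. We use the following observation and its mirror image.

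$(*)$ If a term $a$ lies in a right shell $Q$ of $c$, and at least $r$ of its predecessors are at most $c$, then fewer than $r$ of its predecessors lie in $Q\cap(-\infty,a)$.

Indeed, otherwise $I=Q\cap(-\infty,a)$ and $I'=\mathcal P\cap(-\infty,c]$ would support $a$, because $a-c-2^jh<(a-c)/2$.

We may assume there are more than $2r$ terms. Let $c$ be the $r$th smallest of the first $2r$. At most $r$ later terms equal $c$, and the rest lie in its $2\kappa$ shells. By symmetry it suffices to count the later terms in one right shell $Q$. If there are more than $2r$, let $c'$ be the $r$th smallest of the first $2r$ of them. By $(*)$, every subsequent term in $Q$ is at most $c'$. At most $r$ of these equal $c'$, and the others lie in the $\kappa$ left shells of $c'$.

Consider such a term $a$ in a left shell $Q'$ of $c'$, and its predecessors in $Q\cap Q'$. Fewer than $r$ of them are smaller than $a$, by $(*)$ at $c$. Fewer than $r$ are larger, by the mirror image of $(*)$ at $c'$. Fewer than $r$ equal $a$. So $Q\cap Q'$ contains at most $3r$ such terms. In total there are at most $3r+2\kappa(3r+3r\kappa)\le6r(\kappa+1)^2$ terms. \hfill$\blacksquare$

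\begin{lemma}\label{l:lcb}
Under Assumptions~\ref{as:cost} and~\ref{as:rate}, for any adaptive choice of the inputs,
\[
\bbE\sum_{t=1}^T\sup_{x}[\ell^t(x)-U(x)]^+\le2,\qquad
\bbE\sum_{t=1}^T|U(x^t)-\ell^t(x^t)|\lesssim\lambda(p).
\]
\end{lemma}

\textit{Proof.} \emph{Concentration.} Fix a block $I$ and $n\le T$. Let $\Sigma$ be the running sum of the noises of the first $n$ ratings filed in $I$, and let $\nu$ be their running count. For each $\vartheta$, the process $\exp(\vartheta\Sigma-\vartheta^2\nu/2)$ is a supermartingale. Taking $\vartheta=\pm\beta/\sqrt n$, the probability that it ends with $\nu=n$ and $|\Sigma|>\beta\sqrt n$ is at most $2T^{-4}$. There are at most $T^2$ blocks. Hence, on an event $\Omega$ of probability at least $1-2/T$, all rated blocks satisfy at all times
\begin{equation}\label{eq:conc}
|\bar z_I-\bar U_I|\le\rho_I ,
\end{equation}
where $\bar U_I$ is the mean of $U$ over the filing points in $I$. The term $h$ in $\rho_I$ covers the rounding.

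\emph{Validity.} Let $a<I<I'$; the other case is symmetric. The ratio $(\bar U_I-U(a))/(\bar x_I-a)$ is a weighted mean of the slopes $(U(x)-U(a))/(x-a)$ for $x\in I$. These slopes are nondecreasing in $x$. Therefore $\bar U_I-U(a)\le\theta(\bar U_{I'}-U(a))$, that is,
\[
U(a)\ge\frac{\bar U_I-\theta\bar U_{I'}}{1-\theta}.
\]
By~\eqref{eq:conc}, on $\Omega$ every candidate at $a$ is at most $U(a)$, and so $\ell^t\le U$ everywhere. Since $|\ell^t-U|\le1$, the complement of $\Omega$ contributes at most $2$ to either expectation. This proves the first claim.

\emph{Accuracy.} Fix $\delta\in[h,1]$ and $r=\lceil\beta^2/\delta^2\rceil$. The intervals of Lemma~\ref{l:approx} split the grid into at most $4/\sqrt\delta$ blocks. Let $a$ be the grid point nearest to $x^t$, and $\mathcal P$ its block. Call step $t$ \emph{exposed} if $a$ is not supported by the earlier filing points in $\mathcal P$.

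Suppose that $\Omega$ holds and step $t$ is not exposed. A block with at least $r$ ratings has $\rho_I\le2\delta$. If $r$ ratings are filed at $a$, the single-point candidate is at least $U(a)-4\delta$. Otherwise, the supporting blocks have $\theta\le1/2$. Since $\bar x_I=(1-\theta)a+\theta\bar x_{I'}$, the extrapolation is exact for affine functions. As $U$ is within $\delta$ of an affine function on $\mathcal P$, the candidate~\eqref{eq:cand} is at least
\[
U(a)-\delta-\frac{1+\theta}{1-\theta}\,\delta-\frac{2(\rho_I+\theta\rho_{I'})}{1-\theta}\ge U(a)-16\delta .
\]
In both cases $U(x^t)-\ell^t(x^t)\le16\delta+2h\le18\delta$.

\emph{Counting.} By Lemma~\ref{l:count}, the number of steps that are both exposed and rated is always at most
\[
4\delta^{-1/2}\cdot6r(\kappa+1)^2\lesssim\delta^{-5/2}\log^3T .
\]
Exposure is determined by the past and $x^t$. So the expected number of exposed steps is $\lesssim p^{-1}\delta^{-5/2}\log^3T$.

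Let $\delta_0=(\log^3T/(pT))^{2/5}\ge h$, so that $\lambda(p)=T\delta_0$. If $\delta_0\ge1$, the second claim is trivial. Otherwise, integrating over the error level gives
\[
\bbE\Big[\mathbf 1_\Omega\sum_t\big(U(x^t)-\ell^t(x^t)\big)\Big]
\lesssim T\delta_0+\frac{\log^3T}{p}\int_{\delta_0}^1\delta^{-5/2}\,d\delta\lesssim T\delta_0 .
\]
This proves the second claim. \hfill$\blacksquare$

\begin{lemma}\label{l:est}
Under the same conditions, $\bbE\sum_{t=1}^T|\hat U^t(x^t)-U(x^t)|\lesssim\lambda(p)$.
\end{lemma}

\textit{Proof.} Each error is at most $3$, so we may assume $pT\ge1$. Let $Z_t$ be the sum of the weights~\eqref{eq:post} at step $t$, multiplied by $\exp(\frac14\sum_i(z_i-U(x_i))^2)$. Then $Z_1\le1$. Write $\langle\cdot\rangle$ for the weighted mean at step $t$, and $\Delta=V(x^t)-U(x^t)\in[-3,3]$. At a rated step, $Z_{t+1}/Z_t=\langle\exp(-\Delta^2/4+\Delta\epsilon/2)\rangle$. Its expectation over the noise is at most
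\[
\langle\exp(-\Delta^2/8)\rangle\le1-\langle\Delta^2\rangle/16\le1-\langle\Delta\rangle^2/16 ,
\]
because $\exp(-y)\le1-y/2$ on $[0,9/8]$. By Jensen's inequality,
\[
\bbE\log Z_{T+1}\le-\frac p{16}\,\bbE\sum_t\big(\hat U^t(x^t)-U(x^t)\big)^2 .
\]
For a lower bound, keep in $Z_{T+1}$ only the pair $(k,V)$ given by Lemma~\ref{l:approx} with $k=\lceil(pT)^{1/5}\rceil$. The noise has conditional mean zero, so
\[
-\bbE\log Z_{T+1}\le\log T+8k\log(2T+1)+\tfrac14pT(k^{-2}+h)^2\lesssim(pT)^{1/5}\log T .
\]
By Cauchy--Schwarz, the expected sum of the errors is $\lesssim\big(Tp^{-1}(pT)^{1/5}\log T\big)^{1/2}\le\lambda(p)$. \hfill$\blacksquare$

We now turn to the network. Define the \emph{gap} of a proposal $\bx\in[0,1]^M$ by
\[
\gamma_t(\bx):=f(\Pi_t\bx)-v^t+2Ld_t(\bx).
\]
It is $3L$-Lipschitz and vanishes at $\bx^{t*}$. Since $\calF^t\subseteq\calX^t$ and $\Pi_t$ is nonexpansive,
\begin{equation}\label{eq:proj}
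\|\bx-\Pi_t\bx\|\le d_t(\bx),\qquad d_t(\Pi_t\bx)\le d_t(\bx).
\end{equation}
Hence $f(\Pi_t\bx)-v^t\ge-Ld_t(\bx)$, and so $\gamma_t(\bx)\ge Ld_t(\bx)\ge0$. It follows that
\begin{equation}\label{eq:gap}
|f(\Pi_t\bx)-v^t|\le\gamma_t(\bx),\qquad
\big[C^t(\by^t(\Pi_t\bx))\big]^+\le Jd_t(\bx)\le\frac JL\gamma_t(\bx).
\end{equation}
With sums over the active planners, set
\[
G_t:=\sum_eq_e^t\gamma_t(\bx_e^t),\qquad
E_t:=\sum_eq_e^t\big[v^t+\gamma_t(\bx_e^t)-s_e^t\big]^+,\qquad
o_t:=\sup_{\bx\in[0,1]^M}[\ell^t(\bx)-f(\bx)]^+ .
\]

\begin{lemma}\label{l:prod}
The weights satisfy $0<W_e^t\le|\calE|$. If a number $s$ satisfies $\eta|\bar s^t-s|\le1/2$ and $s\le v^t+\alpha-\zeta$ with $\alpha,\zeta\ge0$, then
\begin{equation}\label{eq:key}
\frac2\eta\log\big(1+\eta(\bar s^t-s)\big)\ge G_t+\zeta-3E_t-3\alpha .
\end{equation}
\end{lemma}

\textit{Proof.} Scores at the same step differ by at most $16R$, so the weights stay positive. By the definition of $\bar s^t$, the update~\eqref{eq:prod} preserves their sum.

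For $|y|\le1/2$ we have $\log(1+y)\ge y-y^2\ge\psi(y):=y-|y|/2$. The function $\psi$ is increasing on $\bbR$, and $\psi(y_1-y_2)\ge(y_1-3y_2)/2$ for $y_1,y_2\ge0$. Since $\bar s^t\ge v^t+G_t-E_t$, we have $\bar s^t-s\ge(G_t+\zeta)-(E_t+\alpha)$. Combining these facts gives~\eqref{eq:key}. \hfill$\blacksquare$

\subsubsection{Proof for Theorems~\ref{th:reg} and~\ref{th:acv}}

Given the past, the planner at step $t$ is drawn from $q^t$, and $\calF^t$ does not depend on the draw. By~\eqref{eq:gap}, both theorems follow once we show that $\bbE\sum_tG_t\lesssim\calB_T$.

\emph{Case (i).} Apply Lemma~\ref{l:approx} to each $N_m^{-1}\sum_nU_{m,n}$. This gives a planner $e$ with $|f_e-f|\le\delta_A$ on the cube. Then
\[
f_e(\bx^{t*})\le v^t+\delta_A\le\min_{\calF^t}f_e+2\delta_A ,
\]
so $\bx^{t*}\in\mathcal K_e^t$ for every $t$. Fact~\ref{f:chase} gives $\sum_{t=1}^T\|\bx_e^{t+1}-\bx_e^t\|\lesssim\sqrt{M\log T}\,(\sqrt M+\Phi_T)$. Every point of $\mathcal K_e^t$ is feasible and has cost at most $v^t+4\delta_A$. Hence $\gamma_t(\bx_e^t)\le4\delta_A+3L\|\bx_e^{t+1}-\bx_e^t\|$, and
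\begin{equation}\label{eq:good}
\sum_t\gamma_t(\bx_e^t)\lesssim RT^{1/3}+R\sqrt{\log T}\,(\sqrt M+\Phi_T).
\end{equation}
The score of $e$ satisfies $s_e^t\le v^t+\gamma_t(\bx_e^t)+o_t$. Apply~\eqref{eq:key} with $s=s_e^t$ and $\zeta=0$, and sum over $t$. The logarithms add up to $\log W_e^{T+1}\le\log|\calE|$, so
\begin{equation}\label{eq:sumA}
\sum_tG_t\le3\sum_t\big(E_t+o_t+\gamma_t(\bx_e^t)\big)+80R\log|\calE| .
\end{equation}
Here $\log|\calE|\lesssim MT^{1/3}\log T$. Also, $E_t$ is the conditional expectation of $[f(\bx^t)-\ell^t(\bx^t)]^+$ given the past. Lemma~\ref{l:lcb} therefore gives $\bbE\sum_tE_t\lesssim\Lambda_T$ and $\bbE\sum_to_t\le2R$. With~\eqref{eq:good}, this proves case (i).

\emph{Case (ii).} Scores at the same step still differ by at most $3R$. Adding a constant to $\ell^t$ does not change the algorithm, so in the analysis we may assume $\ell^t(\mathbf 0)=f(\mathbf 0)$. Then $E_t$ and $o_t$ are at most $\sqrt M\,\mathrm{Lip}(\ell^t-f)$. The claim follows from~\eqref{eq:good} and~\eqref{eq:sumA}, which do not use Assumption~\ref{as:rate}.

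\emph{Case (iii).} By~\eqref{eq:proj}, $|\hat f^t(\bx)-\hat f^t(\Pi_t\bx)|\le Ld_t(\bx)$. Thus
\[
v^t+\gamma_t(\bx)-S_t(\bx,m)\le(f-\hat f^t)(\Pi_t\bx)+3Mb_m^t(\bx).
\]
The right side is at most $3M+1$ times the sum, over all users, of $|\hat U^t-U|+|U-\ell^t|$ at the input $\Pi_t\bx$. Lemmas~\ref{l:lcb} and~\ref{l:est} give
\begin{equation}\label{eq:errB}
\bbE\sum_t(E_t+o_t)\lesssim M\Lambda_T .
\end{equation}

Let $\bu$ have all its coordinates on the grid, and put $\alpha_t(\bu):=o_t+5L\|\bu-\bx^{t*}\|$. We have $\hat f^t(\Pi_t\bu)\le f(\Pi_t\bu)+o_t+\sum_jb_j^t(\bu)$. We also have $f(\Pi_t\bu)\le v^t+L\|\bu-\bx^{t*}\|$ and $d_t(\bu)\le\|\bu-\bx^{t*}\|$. Therefore, for every $m$,
\begin{equation}\label{eq:opt}
S_t(\bu,m)\le v^t+\alpha_t(\bu)+\sum_{j=1}^Mb_j^t(\bu)-3Mb_m^t(\bu).
\end{equation}
Apply~\eqref{eq:key} with $\alpha=\alpha_t(\bu)+\sum_jb_j^t(\bu)$ and $\zeta=3Mb_m^t(\bu)$, and average over $m$. The bonuses cancel exactly, leaving
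\begin{equation}\label{eq:avg}
\frac1M\sum_{m=1}^M\frac2\eta\log\big(1+\eta(\bar s^t-S_t(\bu,m))\big)\ge G_t-3E_t-3\alpha_t(\bu).
\end{equation}

Fix $\tau\le\tau'$ and consider the planner $e=(\tau,m,u_m)$. Since $\|\bg_e^t\|\le4L$, the function $\exp(-\phi_t)$ is affine with values in $[1/2,3/2]$ on the slice, and $\|\nabla\phi_t\|\le8\eta L$. So Fact~\ref{f:ons} applies with $GD=8\eta R=1/5$. By convexity on the slice, $s_e^t+(\bg_e^t)^\top(\bu-\bx_e^t)\le S_t(\bu,m)$. For an absolute constant $c$, we get
\[
\log|\calE|\ge\log W_e^{\tau'+1}=-\sum_{t=\tau}^{\tau'}\phi_t(\bx_e^t)
\ge\sum_{t=\tau}^{\tau'}\log\big(1+\eta(\bar s^t-S_t(\bu,m))\big)-cM\log T .
\]
Average over $m$, and use~\eqref{eq:avg} and $\log|\calE|\lesssim M\log T$:
\begin{equation}\label{eq:window}
\sum_{t=\tau}^{\tau'}G_t\lesssim\sum_{t=\tau}^{\tau'}\big(E_t+\alpha_t(\bu)\big)+RM\log T .
\end{equation}
For an integer $n\in[1,T]$, split the horizon into at most $2T/n$ windows of length at most $n$. In each window, let $\bu$ be the first optimal solution rounded to the grid. The distances $\|\bu-\bx^{t*}\|$ add up to at most $\sqrt M+n\Phi_T$. Hence
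\[
\sum_tG_t\lesssim\sum_t(E_t+o_t)+Ln\Phi_T+\frac{T}{n}RM\log T .
\]
Take $n=\min\{T,\lceil n_*\rceil\}$ with $n_*=(M^{3/2}T\log T/\Phi_T)^{1/2}$, and $n=T$ if $\Phi_T=0$. Note that $n_*\ge1$, since $\Phi_T\le\sqrt M\,T$. With~\eqref{eq:errB}, this gives the first term of the minimum.

For the second term, let $e$ be the leader, and at each $t\ge2$ let $\bu$ be $\bx^{t*}$ rounded to the grid. Since $|d_t-d_{t-1}|\le d_{\mathrm H}(\calF^t,\calF^{t-1})$, we have $s_e^t\le S_t(\bu,m)+6Ld_{\mathrm H}(\calF^t,\calF^{t-1})$ for every $m$. Choosing the $m$ with the largest bonus in~\eqref{eq:opt} gives
\[
s_e^t\le v^t+o_t+5Rh+6Ld_{\mathrm H}(\calF^t,\calF^{t-1}).
\]
Sum~\eqref{eq:key} over $t\ge2$ as in~\eqref{eq:sumA}, and use $G_1\le3R$. This yields $\sum_tG_t\lesssim\sum_t(E_t+o_t)+LH_T+RM\log T$, and~\eqref{eq:errB} completes the proof. \hfill$\blacksquare$

\subsubsection{Proof for Theorem~\ref{th:low}}

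It suffices to prove each of the two terms separately. In both constructions $\calX^t=[0,1]^M$, the rating decisions are independent, and the noises are independent standard Gaussians.

\emph{Learning term.} Let $k=\lceil(pT)^{1/5}\rceil$, and cut $[0,1]$ into $k$ equal cells with centers $c_j=(j-\frac12)/k$. Fix a smooth function $\varphi$ supported in $(-\frac12,\frac12)$, with $|\varphi|,|\varphi'|,|\varphi''|\le1/8$ and $\varphi(y)=ay$ for $|y|\le1/4$. Here $a\in(0,1/8]$ is an absolute constant. For signs $\omega_{ij}$, with $i\le\lfloor M/2\rfloor$ and $j\le k$, give systems $2i-1$ and $2i$ the costs
\[
\frac{1+x^2}4\pm k^{-2}\sum_{j=1}^k\omega_{ij}\,\varphi\big(k(x-c_j)\big),
\]
with the plus sign for system $2i-1$. An unpaired system has the cost $(1+x^2)/4$. All these costs satisfy Assumption~\ref{as:cost}, and their second derivatives lie in $[3/8,5/8]$.

Split time into $k$ consecutive periods of at least $T/(2k)$ steps each. In period $j$, the constraint is $C^t=Mc_j-\sum_mx_m\le0$, which does not depend on $\omega$. Put
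\[
x_{2i-1}^{t*}=c_j-2a\omega_{ij}/k,\qquad x_{2i}^{t*}=c_j+2a\omega_{ij}/k ,
\]
and $x_M^{t*}=c_j$ if $M$ is odd. At this point $C^t=0$, and every cost has derivative $c_j/2$. So the $\frac38$-strongly convex function $f+\frac{c_j}2C^t$ is minimized there. As $[C^t]^+\ge\frac{c_j}2C^t$, every $\bx$ in the cube satisfies
\begin{equation}\label{eq:quad}
f(\bx)-f(\bx^{t*})+\big[C^t(\by^t(\bx))\big]^+\ge\tfrac3{16}\|\bx-\bx^{t*}\|^2 .
\end{equation}
In particular $\bx^{t*}$ solves~\eqref{eq:P}, and $\Phi_T\le(1+4a)\sqrt M\le P$.

Flipping $\omega_{ij}$ affects only the ratings that pair $i$ gives in cell $j$, and changes their means by at most $k^{-2}/4$. Let $n_{ij}$ be the number of these ratings. By the chain rule, the Kullback--Leibler divergence between the laws of the history under $\omega$ and under the flipped signs is at most $\bbE_\omega[n_{ij}]/(32k^4)$. Since $\sum_j\bbE_\omega[n_{ij}]\le2pT\le2k^5$, its average over $j$ is at most $1/16$. By Pinsker's and Jensen's inequalities, the corresponding total variation distances have average less than $1/2$.

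Let $\pi_{ij}(\omega)$ be the expected fraction, under $\omega$, of the steps of period $j$ at which $|x_{2i-1}^t-x_{2i-1}^{t*}|\ge2a/k$. The two possible values of $x_{2i-1}^{t*}$ are $4a/k$ apart, so every input is at least $2a/k$ from one of them. Hence the values of $\pi_{ij}$ before and after the flip add up to at least one minus the total variation distance. The average of $\pi_{ij}(\omega)$ over $j$ and $\omega$ is thus at least $1/4$. By~\eqref{eq:quad}, some $\omega$ has
\[
\bbE_\omega[\Reg_T+\ACV_T]\ge\frac3{16}\cdot\frac{4a^2}{k^2}\cdot\Big\lfloor\frac M2\Big\rfloor\cdot\frac T2\cdot\frac14\gtrsim MT^{3/5}p^{-2/5}.
\]

\emph{Tracking term.} Let all costs be zero, so that $\Reg_T=0$. Put $\sigma=P\sqrt M/(2T)\le1/2$, and split time into runs of $M$ steps, the last possibly shorter. At the $m$th step of a run, let
\[
y^t=x_m-\tfrac12-\sigma\omega_t,\qquad C^t(y)=\sqrt M\,(|y|-\sigma/2),
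\]
where the independent uniform signs $\omega_t$ are part of the exogenous input. The point with coordinates $\frac12+\sigma\omega_t$, and $\frac12$ in any unused coordinate, is optimal throughout the run. For these solutions, $\Phi_T\le(T/M)\cdot2\sigma\sqrt M=P$.

The input $\bx^t$ is independent of $\omega_t$, so $\bbE|y^t|\ge\sigma$. Thus $\bbE[\ACV_T]\ge T\sqrt M\sigma/2=MP/4$, and some fixed sequence of signs attains at least this value. \hfill$\blacksquare$

\section{Conclusions}\label{sec:conclusions}

For the problem of~\cite{OSD} with randomly timed ratings, the minimax sum of dynamic network regret and constraint violation has order $T^{3/5}p^{-2/5}+\Phi_T$, up to logarithms, in the range covered by Theorem~\ref{th:low}. The upper bound contains no uncontrolled estimation error, and it needs only convex Lipschitz costs. It remains open whether this rate can be attained in polynomial time for all path lengths, or without a coordinator. Noisy output measurements and preferences that change over time are also not covered.

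\begin{thebibliography}{99}
\bibitem{OSD} A. M. Ospina, A. Simonetto, and E. Dall'Anese, ``Time-varying optimization of networked systems with human preferences,'' arXiv:2103.13470.
\bibitem{SDMB} A. Simonetto, E. Dall'Anese, J. Monteil, and A. Bernstein, ``Personalized optimization with user's feedback,'' arXiv:1905.00775.
\bibitem{OBD} A. M. Ospina, N. Bastianello, and E. Dall'Anese, ``Feedback-based optimization with sub-Weibull gradient errors and intermittent updates,'' arXiv:2109.06343.
\bibitem{SS} S. Supantha and A. Sinha, ``Universal dynamic regret and constraint violation bounds for constrained online convex optimization,'' arXiv:2510.01867.
\bibitem{AIEC} M. Abdullah, G. Iosifidis, S. E. Elayoubi, and T. Chahed, ``Dynamic optimistic constrained OCO with memory via delay equivalence,'' arXiv:2611.08302.
\bibitem{AFHKR} A. Agarwal, D. P. Foster, D. Hsu, S. M. Kakade, and A. Rakhlin, ``Stochastic convex optimization with bandit feedback,'' arXiv:1107.1744.
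\bibitem{LBZRA} X. Liu, D. Baudry, J. Zimmert, P. Rebeschini, and A. Akhavan, ``Non-stationary bandit convex optimization: A comprehensive study,'' arXiv:2506.02980.
\bibitem{Dum} L. D\"umbgen, ``Optimal confidence bands for shape-restricted curves,'' \emph{Bernoulli}, vol.~9, 2003.
\bibitem{CLX} T. T. Cai, M. G. Low, and Y. Xia, ``Adaptive confidence intervals for regression functions under shape constraints,'' \emph{Ann. Statist.}, vol.~41, pp.~722--750, 2013.
\bibitem{CS} S. Chatterjee and S. Sen, ``Regret minimization in isotonic, heavy-tailed contextual bandits via adaptive confidence bands,'' arXiv:2110.10245.
\bibitem{CMS} N. Cesa-Bianchi, Y. Mansour, and G. Stoltz, ``Improved second-order bounds for prediction with expert advice,'' \emph{Mach. Learn.}, vol.~66, 2007.
\bibitem{GSV} P. Gaillard, G. Stoltz, and T. van Erven, ``A second-order bound with excess losses,'' in \emph{Proc. COLT}, 2014.
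\bibitem{CL} N. Cesa-Bianchi and G. Lugosi, \emph{Prediction, Learning, and Games}. Cambridge Univ. Press, 2006.
\bibitem{Sel} M. Sellke, ``Chasing convex bodies optimally,'' in \emph{Proc. SODA}, 2020; arXiv:1905.11968.
\bibitem{AGGT} C. J. Argue, A. Gupta, G. Guruganesh, and Z. Tang, ``Chasing convex bodies with linear competitive ratio,'' in \emph{Proc. SODA}, 2020; arXiv:1905.11877.
\bibitem{HAK} E. Hazan, A. Agarwal, and S. Kale, ``Logarithmic regret algorithms for online convex optimization,'' \emph{Mach. Learn.}, vol.~69, pp.~169--192, 2007.
\bibitem{HS} E. Hazan and C. Seshadhri, ``Efficient learning algorithms for changing environments,'' in \emph{Proc. ICML}, 2009.
\bibitem{Tsy} A. B. Tsybakov, \emph{Introduction to Nonparametric Estimation}. Springer, 2009.
\bibitem{FL} J. Friedman and N. Linial, ``On convex body chasing,'' \emph{Discrete Comput. Geom.}, vol.~9, pp.~293--321, 1993.
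\end{thebibliography}

\end{document}
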